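# Quantile Matching in Every Dimension: The $L_2$ Wasserstein Distance between Log-Concave Measures within a Factor of 7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-based inference for Gaussian process (GP) models relies on a one-dimensional identity: the $L_2$ Wasserstein distance is the $L_2$ distance between quantile functions. We prove that for log-concave measures an analogue holds in every dimension, up to a universal constant. Run stochastic localization for all log-concave measures on $\mathbb R^d$ with a single Brownian motion. The resulting samples $X^p\sim p$ satisfy
$$W_2(p,q)\le \big(\mathbb E|X^p-X^q|^2\big)^{1/2}\le 7\,W_2(p,q)$$
for every pair, with no assumption on smoothness or conditioning. Log-concave measures therefore embed in Hilbert space with distortion at most 7. For $d\ge2$, no simultaneous coupling achieves a constant below $\sqrt2$, and for general measures none achieves a finite constant. If the Gaussian tilts of $p$ and $q$ have covariance at most $R^2I$, then $\mathrm{poly}(d,R/\varepsilon)$ estimates of their means determine $W_2(p,q)$ up to the factor 7 and an additive error $\varepsilon$. This covers uniform measures on convex bodies and probit GP posteriors.

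## 1 Introduction

The posterior of a GP model with a non-Gaussian likelihood is usually replaced by a Gaussian chosen with a Kullback–Leibler criterion, as in expectation propagation (EP) [17]. The $L_2$ Wasserstein distance (WD) is an attractive alternative, because it directly bounds the errors in posterior means and standard deviations [9].

Zhang et al. [23] introduced quantile propagation (QP), which uses the WD in the local projections of EP. The method rests on the identity
$$W_2^2(p,q)=\mathbb E\,|F_p^{-1}(U)-F_q^{-1}(U)|^2,\qquad U\sim\mathrm{Unif}[0,1].\tag{1}$$
Each measure is turned into a function of a common random seed, and the distance is read off without solving a transport problem.

Identity (1) is univariate. QP accordingly compares marginals, and leaves the distance between the joint posterior and its approximation unevaluated. For general measures this restriction is unavoidable: Wasserstein space over $\mathbb R^3$ has no bi-Lipschitz embedding into Hilbert space [2]. However, Gaussians, tilted distributions and GP posteriors are all log-concave when the likelihood is. We show that this property is enough to recover (1) up to a constant.

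**Contributions.** First, in Section 4, we prove that stochastic localization with a shared Brownian motion couples every pair of log-concave measures within a factor 7 of optimally. The bound is purely multiplicative and holds in every dimension. We also show that the best constant for any such construction is at least $\sqrt2$ when $d\ge 2$.

Second, in Section 5.1, we discretize the construction for measures whose Gaussian tilts have bounded covariance. This gives a polynomial-time constant-factor approximation of the WD and of the transport plan, with an inverse-polynomial additive error. Each measure is processed without knowledge of the other.

Finally, in Section 5.2, we obtain a formula, correct within the factor 7, for the joint Wasserstein error of any Gaussian approximation to a log-concave posterior.

## 2 Related Work

Stochastic localization is due to Eldan [7]. We use the version of Lee and Vempala [13] and its interpretation through noisy observations [5]. Coupling measures by a shared Brownian motion is an established idea. It gives Wasserstein upper bounds in the central limit theorem [8], it couples exponential tilts in the thin-shell theorem of Klartag and Lehec [11], and it is closely related to the Brownian transport map [16].

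The closest work is that of Alberts, Xu and Ye [1]. They introduce the distances induced by jointly driven localizations, and prove topological equivalence with $W_2$ for measures supported on a common compact set. Our contribution is the dimension-free linear bound in terms of $W_2$ for log-concave measures.

Simultaneous couplings that are nearly optimal for all pairs are studied by Li and Anantharam [14], who also give obstructions for general measures. Linearized optimal transport instead represents each measure by its Brenier map from a fixed source. For a uniform source on a convex body and general compactly supported targets, that representation is Hölder continuous with optimal exponent $1/3$ [19]. Linear stability is known for Brenier potentials when the source is uniformly log-concave [12].

Estimating the WD from samples suffers from the curse of dimensionality in general [18]. For very smooth densities the exponent can be made dimension-free, with constants that depend on the dimension [21]. Transport to a log-concave posterior has a convex formulation [10], and the Wasserstein-nearest Gaussian is studied in [22]. Computable upper bounds on posterior Wasserstein error come from Fisher-type divergences [9] and from coupled Markov chains [3]. We know of no published polynomial-time method with a universal approximation factor for arbitrary pairs of convex bodies.

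## 3 Prerequisites

### 3.1 Gaussian Process Models

A GP model with $N$ observations has posterior
$$p(f\mid\mathcal D)\propto\mathcal N(f\mid0,K)\prod_{i=1}^N p(y_i\mid f_i).$$
It is log-concave whenever each likelihood term is log-concave in $f_i$. Examples include the probit, logistic, Heaviside and Laplace likelihoods.

Let $\mathcal L_d$ be the set of log-concave probability measures on $\mathbb R^d$, including those supported on affine subspaces. We write $m_p$ for the mean of $p$, and $p_t=p*\mathcal N(0,tI)$.

### 3.2 Stochastic Localization

For $p\in\mathcal L_d$, let $a^p_s(\theta)$ and $C^p_s(\theta)=\nabla a^p_s(\theta)$ be the mean and covariance of the *Gaussian tilt*
$$p_{s,\theta}(dx)\propto e^{\langle\theta,x\rangle-s|x|^2/2}\,p(dx).$$
Given a standard Brownian motion $B$ in $\mathbb R^d$, consider
$$d\theta^p_s=a^p_s(\theta^p_s)\,ds+dB_s,\qquad\theta_0^p=0.\tag{2}$$
We abbreviate $a_s^p=a_s^p(\theta^p_s)$ and $C_s^p=C_s^p(\theta^p_s)$.

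**Proposition 1** (standard; see [5, 7, 13]). *Let $p\in\mathcal L_d$.*

(a) *For $s=1/t>0$, the density $p_t$ is smooth, positive and log-concave. Moreover $0\preceq C_s^p(\theta)\preceq I/s$ and $\nabla\log p_t(\theta/s)=s\,a^p_s(\theta)-\theta$.*

(b) *Equation (2) has a unique strong solution. The martingale $a_s^p=m_p+\int_0^sC_r^p\,dB_r$ converges in $L^2$ to a random vector $X^p$ with law $p$.*

(c) *The process $\theta_s^p-sX^p$ is a standard Brownian motion independent of $X^p$.*

Part (a) follows from Prékopa's theorem and differentiation. For (b) and (c), take $X\sim p$ and an independent Brownian motion $B'$. By the innovations theorem, $sX+B'_s$ is a weak solution of (2). The drift is Lipschitz for $s$ bounded away from zero. It is also Lipschitz near $(s,\theta)=(0,0)$, because $p$ has an exponential moment. Pathwise uniqueness follows, and the Yamada–Watanabe theorem applies. No compactness or smoothness is needed.

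By (c) and time inversion, the process
$$Y_t^p=t\,\theta^p_{1/t}\tag{3}$$
is a Brownian motion started from $X^p$. In particular $Y^p_t\sim p_t$, and for $\tau>t$ the increment $Y_\tau^p-Y_t^p\sim\mathcal N(0,(\tau-t)I)$ is independent of $Y_t^p$.

### 3.3 Wasserstein Distance

The squared WD $W_2^2(p,q)$ is the infimum of $\mathbb E|X-X'|^2$ over couplings of $X\sim p$ and $X'\sim q$. When both measures have densities and finite second moments, Brenier's theorem states that the optimal coupling is unique and is given by a map in each direction [20].

We will use the function
$$w(t)=W_2^2(p_t,q_t).$$
It is nonincreasing, since the same noise can be added to both sides of a coupling. By Jensen's inequality, $w(t)\ge|m_p-m_q|^2$.

## 4 Multivariate Quantile Matching

### 4.1 The Shared-Seed Distance

We replace the uniform seed in (1) by the path $B$, and $F_p^{-1}(U)$ by $X^p$. This is an analogue of the quantile function and does not coincide with it when $d=1$.

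**Definition 1** (cf. [1]). For $p,q\in\mathcal L_d$, solve (2) with the same $B$ and set $D(p,q)=(\mathbb E|X^p-X^q|^2)^{1/2}$.

The Itô isometry gives
$$D^2(p,q)=|m_p-m_q|^2+\int_0^\infty\mathbb E\|C_s^p-C_s^q\|_F^2\,ds.\tag{4}$$

### 4.2 Equivalence with the $L_2$ WD

**Theorem 1.** *For every $d$ and all $p,q\in\mathcal L_d$,*
$$W_2(p,q)\le D(p,q)\le7\,W_2(p,q).$$

*Proof.* See Appendix A. ∎

The proof uses log-concavity to bound $D^2$ by correlations between a martingale and the optimal displacements from $p_t$ to $q_t$. A large correlation would allow a cheaper coupling at a higher noise level, so each correlation is controlled by a decrease of $w$. The total decrease of $w$ is at most $W_2^2(p,q)$. This is why the bound does not grow with the number of length scales.

**Corollary 1.1.** *The map $p\mapsto X^p$ embeds $(\mathcal L_d,W_2)$ into a Hilbert space with distortion at most 7. For every $\ell>0$, $\exp(-D^2/\ell^2)$ is a positive definite kernel on $\mathcal L_d$.*

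*Proof.* The Hilbert space is $L^2$ of Wiener measure with values in $\mathbb R^d$. Gaussian kernels are positive definite on every Hilbert space. ∎

**Remark.** Read from $t=\infty$ down to $t=0$, the process (3) is the reverse diffusion with the exact score of $p$. Theorem 1 thus says that exact diffusion samplers for log-concave targets, when they share their noise, solve every pairwise transport problem within a factor 7.

### 4.3 Limits of Quantile Matching

**Proposition 2.** *Let $d\ge2$. Suppose that random vectors $X^p\sim p$, for $p$ in a class $\mathcal P$, are defined on one probability space and satisfy $\|X^p-X^q\|_{L^2}\le c\,W_2(p,q)$ for all $p,q\in\mathcal P$.*

(a) *If $\mathcal P$ contains all centered Gaussians of rank one, then $c\ge\sqrt2$.*

(b) *If $\mathcal P$ contains all uniform measures on two points, no finite $c$ is possible.*

*Proof.* See Appendix B. ∎

For $d\ge2$, the best constant for $\mathcal L_d$ therefore lies between $\sqrt2$ and 7.

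## 5 Computation

### 5.1 A Polynomial-Time Algorithm

Call $p\in\mathcal L_d$ *$R$-bounded* if $C_s^p(\theta)\preceq R^2I$ for all $s\ge0$ and all $\theta$. This holds if $p$ is supported in a ball of radius $R$. By the Brascamp–Lieb inequality, it also holds for a GP posterior with log-concave likelihood and $K\preceq R^2I$.

An *$\eta$-mean oracle* takes $(s,\theta)$ and returns a random vector $\hat a$ with $\mathbb E|\hat a-a_s^p(\theta)|^2\le\eta^2$. We use the Euler discretization of (2), as in [6].

**Algorithm 1.** The inputs are a horizon $S$, a number of steps $n$ and a seed $B$.

1. Set $h=S/n$ and $\hat\theta_0=0$.
2. For $k=0,\dots,n-1$, query the oracle at $(kh,\hat\theta_k)$ to obtain $\hat a_k$, and set $\hat\theta_{k+1}=\hat\theta_k+h\hat a_k+B_{(k+1)h}-B_{kh}$.
3. Return $\hat X^p=\hat\theta_n/S$.

**Theorem 2.** *Let $p,q\in\mathcal L_d$ be $R$-bounded, let $0<\varepsilon\le R$, and set $\eta=\varepsilon^3/(48dR^2)$.*

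(a) *With $O(d^4R^8/\varepsilon^8)$ calls to an $\eta$-mean oracle, Algorithm 1 achieves $\|\hat X^p-X^p\|_{L^2}\le\varepsilon$. With a shared seed, $(\hat X^p,\hat X^q)$ therefore approximates an exact coupling whose $L^2$ cost is at most $7W_2(p,q)$.*

(b) *Run the algorithm on $M=O(d^2R^4/\varepsilon^4)$ independent seeds, shared between $p$ and $q$, and let $\Phi(p)=M^{-1/2}(\hat X^p_1,\dots,\hat X^p_M)$. With probability at least $9/10$,*
$$W_2(p,q)-10\varepsilon\le|\Phi(p)-\Phi(q)|\le7W_2(p,q)+10\varepsilon.$$

*Proof.* See Appendix C. ∎

Every Gaussian tilt is log-concave, so the oracle can be implemented by averaging the outputs of a log-concave sampler. Two cases are of particular interest.

- **Convex bodies.** Suppose the body is given by a membership oracle and lies between known balls of radii $r$ and $R$. The sampler of [15] gives expected total time polynomial in $d$, $R/r$ and $R/\varepsilon$.
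- **GP classification.** For probit or logistic likelihoods, whiten the Gaussian factor of the tilt. The negative log-density then has Hessian between $I$ and $(1+\|K\|)I$. Langevin sampling [4] gives expected total time polynomial in $N$, $\|K\|$ and $1/\varepsilon$.

### 5.2 The Joint Error of a Gaussian Approximation

When one measure is Gaussian, no differential equation has to be solved.

**Corollary 1.2.** *Let $p\in\mathcal L_N$ and $q=\mathcal N(\mu,\Sigma)$. Let $f\sim p$ and $\xi\sim\mathcal N(0,I)$ be independent. Then*
$$D^2(p,q)=|m_p-\mu|^2+\int_0^\infty\mathbb E\big\|\operatorname{Cov}(f\mid f+s^{-1/2}\xi)-\Sigma(I+s\Sigma)^{-1}\big\|_F^2\,ds,$$
*and this quantity lies between $W_2^2(p,q)$ and $49\,W_2^2(p,q)$.*

*Proof.* The matrix $C_s^q=\Sigma(I+s\Sigma)^{-1}$ is deterministic. By Proposition 1(c) and Bayes' rule, $C_s^p$ has the law of the conditional covariance shown. Apply (4) and Theorem 1. ∎

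This describes what the WD asks of a Gaussian approximation beyond moment matching. The approximation must continue to predict the posterior covariance after further Gaussian observations of every precision.

For a single site update, the covariance discrepancy has rank one. Let the cavity distribution be $\mathcal N(m,V)$ with $V\succ0$. Let $\tilde q$ be its normalized product with a log-concave likelihood of $f_i$, and let $q$ be its normalized product with a Gaussian site function of $f_i$. Put $V_s=(V^{-1}+sI)^{-1}$ and $b_s=V_se_i/(V_s)_{ii}$.

**Corollary 1.3.** *The squared $N$-dimensional WD between $\tilde q$ and $q$ is within a factor 49 of*
$$D^2(\tilde q,q)=|b_0|^2(m_{\tilde q}-m_q)_i^2+\int_0^\infty|b_s|^4\,\mathbb E\big[(C_s^{\tilde q}-C_s^q)_{ii}^2\big]\,ds.$$

*Proof.* Under a tilt of either measure, the law of $f$ given $f_i$ is Gaussian, with regression vector $b_s$ and covariance $V_s-(V_s)_{ii}b_sb_s^{\mathsf T}$. Hence
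$$C_s^{\tilde q}-C_s^q=(C_s^{\tilde q}-C_s^q)_{ii}\,b_sb_s^{\mathsf T},\qquad m_{\tilde q}-m_q=(m_{\tilde q}-m_q)_i\,b_0.$$
Substitute into (4) and apply Theorem 1. ∎

## 6 Conclusions

For log-concave measures, the quantile identity behind QP has a counterpart in every dimension, at the cost of a factor 7. It gives a Hilbert space representation of the WD and, for $R$-bounded measures with efficiently samplable tilts, a polynomial-time approximation of the joint distance.

**Limitations and Future Work.** Both measures must be log-concave. This excludes general posteriors under Student's $t$ likelihood and under the square-link Poisson likelihood used in [23]. The results measure the error of QP or EP and do not assert that it is small. The constant 7 and the exponents in Theorem 2 have not been optimized, and we report no experiments. The optimal constant and the case of other $L_p$ distances are left open.

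## Appendix A: Proof of Theorem 1

The lower bound holds because $(X^p,X^q)$ is a coupling. For the upper bound, set
$$\Gamma_r=C_r^p-C_r^q,\qquad\gamma(r)=\mathbb E\|\Gamma_r\|_F^2,$$
$$Q=\int_0^\infty\gamma(r)\,dr,\qquad W=W_2^2(p,q)-|m_p-m_q|^2.$$
By (4), $Q$ is finite, and it suffices to prove $Q\le49W$. By Proposition 1(a), $r\Gamma_r$ is the difference of two symmetric matrices between $0$ and $I$. Hence
$$\|r\Gamma_r\|_{\rm op}\le1.\tag{5}$$

### A.1 A Martingale Identity

Fix $s>0$ and put $t=1/s$. Write
$$Y=Y_t^p,\quad Z=Y_t^q,\quad\alpha=\nabla\log p_t(Y),\quad\beta=\nabla\log q_t(Z),\quad g=\alpha-\beta.$$
By Proposition 1, $\alpha=sa_s^p-\theta_s^p$ and $d(ra_r^p-\theta_r^p)=(rC_r^p-I)\,dB_r$. Also $Y=a_s^p-\alpha/s$. The same relations hold for $q$, so
$$g=\int_0^sr\,\Gamma_r\,dB_r,\qquad Y-Z=m_p-m_q+\int_0^s\Big(1-\frac rs\Big)\Gamma_r\,dB_r.$$
The Itô isometry gives
$$\rho(s):=\mathbb E\langle g,Y-Z\rangle=\int_0^sr\Big(1-\frac rs\Big)\gamma(r)\,dr.$$
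Since $\int_r^\infty r(1-r/s)s^{-2}ds=1/2$, Tonelli's theorem yields
$$\int_0^\infty\rho(s)\,\frac{ds}{s^2}=\frac Q2.\tag{6}$$

Let $T$ be the optimal map from $p_t$ to $q_t$, and $T'$ the optimal map from $q_t$ to $p_t$. Define
$$\delta=Y-T(Y),\qquad\delta'=Z-T'(Z).$$
Both have second moment $w(t)$. By uniqueness of the optimal coupling, $(T'(Z),Z)$ has the same law as $(Y,T(Y))$.

### A.2 Comparison with the Optimal Displacements

**Lemma 1.** $\rho(s)\le\mathbb E\langle g,\delta-\delta'\rangle$.

*Proof.* The functions $\log p_t$ and $\log q_t$ have Lipschitz gradients, so all expectations below are finite. Concavity gives
$$\log q_t(T(Y))\le\log q_t(Z)+\langle\beta,T(Y)-Z\rangle.$$
Both $T(Y)$ and $Z$ have law $q_t$. Taking expectations, and then exchanging the roles of $p$ and $q$, we obtain
$$\mathbb E\langle\beta,Y-Z-\delta\rangle\ge0,\qquad\mathbb E\langle\alpha,Z-Y-\delta'\rangle\ge0.$$
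Adding these inequalities gives
$$\rho(s)\le-\mathbb E\langle\beta,\delta\rangle-\mathbb E\langle\alpha,\delta'\rangle=\mathbb E\langle g,\delta-\delta'\rangle-J,$$
where
$$J=\mathbb E\langle\alpha,\delta\rangle+\mathbb E\langle\beta,\delta'\rangle=\mathbb E\big\langle Y-T(Y),\ \nabla\log p_t(Y)-\nabla\log q_t(T(Y))\big\rangle.$$

It remains to show $J\ge0$, which is the infinitesimal form of the monotonicity of $w$. The heat equation for $p_t$ is the continuity equation with velocity $-\frac12\nabla\log p_t$. This field is smooth and globally Lipschitz in space, locally uniformly in $t>0$. Following its flow backward for time $h$ sends $Y$ to a vector with law $p_{t-h}$, equal to
$$Y+\tfrac h2\nabla\log p_t(Y)+o(h)\quad\text{in }L^2.$$
Apply the corresponding flow for $q$ to $T(Y)$. The resulting coupling gives
$$w(t)\le w(t-h)\le w(t)+hJ+o(h).$$
Hence $J\ge0$. ∎

### A.3 Correlation Forces a Decrease of $w$

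**Lemma 2.** *Let $0<u<v\le s$. Let $H_r$ be a progressively measurable symmetric matrix process in the filtration of $B$, with $\|H_r\|_{\rm op}\le1$, and let $G=\int_u^vH_r\,dB_r$. For every $\kappa>0$,*
$$|\mathbb E\langle\delta,G\rangle|\le\frac{w(t)-w\big(1/u+\kappa^2(v-u)\big)}{2\kappa}+\kappa\,\mathbb E|G|^2.$$
*The same bound holds for $\delta'$.*

*Proof.* Let $\bar B$ be a Brownian motion independent of $B$, and define
$$\zeta=\bar B_v-\bar B_u,\qquad\zeta'=-\int_u^vH_r\,dB_r+\int_u^v(I-H_r^2)^{1/2}\,d\bar B_r.$$
By Lévy's characterization, $\zeta'$ has law $\mathcal N(0,(v-u)I)$ and is independent of $(B_r)_{r\le u}$.

Put $\tau=1/u>t$ and $\tau'=\tau+\kappa^2(v-u)$. The vector $Y^p_\tau=\theta_u^p/u$ is determined by $(B_r)_{r\le u}$. Therefore
$$Y_\tau^p+\kappa\zeta'\sim p_{\tau'}.$$
Next, $Y^p_\tau-\delta=T(Y^p_t)+(Y^p_\tau-Y^p_t)$ has law $q_\tau$, by the independence stated after (3). Since $\zeta$ is independent of $B$,
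$$Y_\tau^p-\delta+\kappa\zeta\sim q_{\tau'}.$$

These two vectors form a coupling of $p_{\tau'}$ and $q_{\tau'}$. The vector $\delta$ is a function of $B$, and the integrals against $\bar B$ have conditional mean zero given $B$. It follows that
$$w(\tau')\le\mathbb E|\delta+\kappa(\zeta'-\zeta)|^2=w(t)-2\kappa\,\mathbb E\langle\delta,G\rangle+\kappa^2\,\mathbb E|\zeta'-\zeta|^2.$$
For $|x|\le1$ we have $0\le1-\sqrt{1-x^2}\le|x|$. Applying this to the eigenvalues of $H_r$ gives
$$\mathbb E|\zeta'-\zeta|^2=\mathbb E\int_u^v\Big(\|H_r\|_F^2+\|I-(I-H_r^2)^{1/2}\|_F^2\Big)dr\le2\,\mathbb E|G|^2.$$
Rearranging bounds $\mathbb E\langle\delta,G\rangle$ from above. Replacing $H$ by $-H$ gives the absolute value, and exchanging $p$ and $q$ gives the bound for $\delta'$. ∎

### A.4 Summation over Scales

For $j\ge0$, put $v_j=5^{-j}s$ and $G_j=\int_{v_{j+1}}^{v_j}r\Gamma_r\,dB_r$. Then $g=\sum_jG_j$ in $L^2$.

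By (5), Lemma 2 applies to each $G_j$. Take $\kappa=1/(5v_j)$, so that
$$\frac1{v_{j+1}}+\kappa^2(v_j-v_{j+1})=\frac{L\,5^j}s,\qquad L=5+\frac4{125}.$$
Applying Lemma 2 to both displacements in Lemma 1 gives
$$\rho(s)\le\sum_{j\ge0}\left\{5^{1-j}s\Big[w\Big(\frac1s\Big)-w\Big(\frac{L5^j}s\Big)\Big]+\frac{2\cdot5^{j-1}}s\int_{5^{-j-1}s}^{5^{-j}s}r^2\gamma(r)\,dr\right\}.\tag{7}$$
All terms are nonnegative, so we may integrate termwise against $ds/s^2$.

*First terms.* The Stieltjes measure $-dw$ on $(0,\infty)$ has mass at most $W$, by Section 3.3. For $\Lambda>1$, Tonelli's theorem gives
$$\int_0^\infty\big(w(t)-w(\Lambda t)\big)\frac{dt}t\le W\log\Lambda.$$
Since $\log5<\log L<1.62$, the first terms of (7) contribute at most
$$5W\sum_{j\ge0}5^{-j}\log(L5^j)\le5\cdot1.62\,W\sum_{j\ge0}(j+1)5^{-j}=5\cdot1.62\cdot\frac{25}{16}\,W\le12.66\,W.$$

*Second terms.* We have
$$\int_{5^jr}^{5^{j+1}r}s^{-3}\,ds=\frac{12}{25}\cdot\frac{5^{-2j}}{r^2}.$$
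The second terms of (7) therefore contribute
$$\frac{24}{125}\,Q\sum_{j\ge0}5^{-j}=\frac6{25}\,Q.$$

Combining these bounds with (6),
$$\frac Q2\le12.66\,W+\frac6{25}\,Q.$$
As $Q$ is finite, $Q\le(12.66/0.26)\,W\le49\,W$. ∎

## Appendix B: Proof of Proposition 2

We follow a loop of measures, a familiar type of obstruction to simultaneous couplings (cf. [14]).

Fix $n\ge3$ and put $\phi=\pi/n$. For $0\le j\le n$, let $u_j$ be the unit vector at angle $j\phi$ in a fixed plane. Let $p^{(j)}$ be the law of $\xi u_j$, where $\xi$ is a standard normal variable in (a) and a uniform sign in (b). Then
$$W_2^2(p^{(j)},p^{(j+1)})\le2-2\cos\phi\le\phi^2.$$
Write $X^{p^{(j)}}=\xi_ju_j$. Each $\xi_j$ has unit $L^2$ norm. Since $p^{(n)}=p^{(0)}$ and $u_n=-u_0$, we have $\xi_n=-\xi_0$. The squared cost of the $j$th consecutive pair is $2-2\cos\phi\ \mathbb E[\xi_j\xi_{j+1}]$.

(a) The angles between consecutive $\xi_j$ in $L^2$ sum to at least $\pi$. Hence $\mathbb E[\xi_j\xi_{j+1}]\le\cos\phi$ for some $j$, and
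$$c^2\ge\frac{2-2\cos^2\phi}{2-2\cos\phi}=1+\cos\phi.$$

(b) The sign changes at least once along the loop, so $\mathbb P(\xi_j\ne\xi_{j+1})\ge1/n$ for some $j$. That pair has squared cost at least $4\cos\phi/n$. Thus $c^2\ge4n\cos\phi/\pi^2$.

Letting $n\to\infty$ proves both claims. ∎

## Appendix C: Proof of Theorem 2

**(a)** Take $S=4d/\varepsilon^2$ and $n=\lceil SdR^4/\eta^2\rceil=O(d^4R^8/\varepsilon^8)$. Then
$$R^2S\ge1,\qquad R^2\sqrt{hd}\le\eta,\qquad\eta=\frac{\varepsilon}{12R^2S}.$$
The map $a^p_s(\cdot)$ has Lipschitz constant at most $\lambda(s)=\min(R^2,1/s)$. For $kh\le r\le(k+1)h$, the Itô isometry gives
$$\|a^p_r-a^p_{kh}\|_{L^2}\le R^2\sqrt{hd}\le\eta.$$
Thus the errors $e_k=\|\hat\theta_k-\theta^p_{kh}\|_{L^2}$ satisfy
$$e_0=0,\qquad e_{k+1}\le\big(1+h\lambda(kh)\big)e_k+2h\eta.$$
Since $\lambda$ is nonincreasing,
$$\prod_{k=1}^{n-1}\big(1+h\lambda(kh)\big)\le\exp\int_0^S\lambda(s)\,ds\le3R^2S.$$
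It follows that $e_n/S\le6R^2S\eta=\varepsilon/2$. By Proposition 1(c),
$$\|\theta_S^p/S-X^p\|_{L^2}=\sqrt{d/S}=\varepsilon/2.$$
The triangle inequality gives the error bound, and Theorem 1 gives the cost of the coupling.

**(b)** First consider the exact samples. Write $X_i^p-X_i^q=m_p-m_q+U_i$, where the $U_i$ are independent and centered, and set
$$\tilde D^2=\frac1M\sum_i|X_i^p-X_i^q|^2,\qquad\bar U=\frac1M\sum_iU_i,\qquad b=\frac1M\sum_i|U_i|^2-\mathbb E|U_1|^2.$$
Let $x=|\tilde D-D|$. Since $|m_p-m_q|\le D$,
$$x(\tilde D+D)\le2D|\bar U|+|b|.$$
Using $\tilde D+D\ge\max(D,x)$, we obtain $x^2\le2|\bar U|x+|b|$, and hence $x\le2|\bar U|+|b|^{1/2}$.

Both covariances are at most $R^2I$, so $\mathbb E|U_1|^2\le4dR^2$. Borell's moment comparison for log-concave vectors, applied separately to $X^p-m_p$ and $X^q-m_q$, gives $\mathbb E|U_1|^4=O(d^2R^4)$. Therefore
$$\mathbb Ex^2\le8\,\mathbb E|\bar U|^2+2\,\mathbb E|b|=O\big(dR^2/\sqrt M\big).$$
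This is at most $\varepsilon^2$ for a suitable $M=O(d^2R^4/\varepsilon^4)$.

By part (a), $|\Phi(p)-\Phi(q)|$ differs from $\tilde D$ by at most $2\varepsilon$ in $L^2$. It therefore differs from $D$ by at most $3\varepsilon$ in $L^2$. By Chebyshev's inequality, the difference exceeds $10\varepsilon$ with probability at most $9/100$. Theorem 1 completes the proof. ∎
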